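# Universal Online Learning with General Losses: When Is Memory All You Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard, Cosson and Hanneke [3] proved that, for an unbounded loss satisfying a relaxed triangle inequality, universal online learning is possible only under processes with finitely many distinct values, so that memorization is optimistically universal. We ask for which losses this holds when the triangle inequality is dropped. We first characterize, among all losses, those that force finite support. For continuous losses whose small sublevel sets are compact, we then determine exactly when memorization is optimistically universal. The answer rests on a dichotomy: either every i.i.d. process is learnable, or every learnable process has a sublinear number of distinct values. If the loss is also convex in a finite-dimensional prediction, exactly three classes of learnable processes occur, and the relative error realizes all three. Without convexity, we give a symmetric loss on the integers for which no optimistically universal rule exists.

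## 1. Introduction

**Online learning.** A learner receives inputs $X_1,X_2,\ldots$ from a stochastic process $\mathbb X$. At time $t$ it chooses an action $\hat A_t$, observes the label $Y_t=f^*(X_t)$, and pays $\ell(\hat A_t,Y_t)$. The target $f^*$ is an unknown measurable function. The learner is *universally consistent* under $\mathbb X$ if its average loss tends to zero almost surely, whatever the target.

**Universal online learning.** Hanneke [8] introduced the class SUOL of processes under which some rule is universally consistent. He called a rule *optimistically universal* if it is universally consistent under all of them. The following conditions serve to describe SUOL. We write $\#\mathbb X_{\le T}$ for the number of distinct points among $X_1,\ldots,X_T$.

**Condition FS** (finite support). *Almost surely, $\#\mathbb X_{\le T}$ is bounded in $T$.*

**Condition SS** (sublinear support). *Almost surely, $\#\mathbb X_{\le T}=o(T)$.*

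**Condition SMV** (sublinear measurable visits). *For every countable measurable partition, almost surely, $X_1,\ldots,X_T$ visit $o(T)$ cells.*

We have $\mathrm{FS}\subset\mathrm{SS}\subset\mathrm{SMV}$, and SMV contains all i.i.d. processes [8]. The existing theory assumes a relaxed triangle inequality,
$$\ell(y,y')\le c\,\big(\ell(a,y)+\ell(a,y')\big).\tag{1}$$
For bounded separable near-metric losses, Blanchard [1] proved that $\mathrm{SUOL}=\mathrm{SMV}$ and gave an optimistically universal rule, following the reduction to binary classification in [2]. For unbounded losses, Blanchard, Cosson and Hanneke [3] proved that $\mathrm{SUOL}=\mathrm{FS}$, so no rule improves on memorizing the past.

Later work treated adversarial responses and moment conditions for powers of metrics [6], where wider classes of losses are suggested as a direction. Restricted classes of targets have been studied for binary classification [9] and for i.i.d. data with metric losses [12].

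Many unbounded losses in common use violate (1). Examples are the Kullback–Leibler divergence, the Poisson deviance, and the relative error $|a-y|/y$, whose i.i.d. theory was studied under additional assumptions in [7]. It is therefore unclear how much of the conclusion of [3] is due to unboundedness.

**Question.** *For which losses is memory all you need?*

**Summary of contributions.** The answer uses three properties of a single round of prediction. Below, $\mu$ ranges over probability distributions on actions, and $K_\gamma(y)=\{a:\ell(a,y)\le\gamma\}$.

- An action $a$ is *safe* if $\sup_y\ell(a,y)<\infty$.
- The loss is *fragile* if randomization cannot make large losses unlikely, that is, if
$$v:=\inf_{s>0}\ \inf_\mu\ \sup_y\ \mu\{a:\ell(a,y)>s\}>0.$$
- A label $y$ is *hedgeable* if, for every $\gamma>0$, some $\mu$ concentrated on $K_\gamma(y)$ satisfies $\sup_{y'}\int\ell(a,y')\,\mu(da)<\infty$.

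Our first result identifies the losses for which the theorem of [3] holds.

**Theorem 1.** *If the input space is infinite, then $\mathrm{SUOL}=\mathrm{FS}$ if and only if the loss is fragile.*

An unbounded loss satisfying (1) has $v\ge1/2$. Indeed, if $\ell(y,y')>2cs$, every action loses more than $s$ against $y$ or $y'$. So Theorem 1 contains the characterization in [3].

Call a loss *regular* if it is continuous and, for each $y$, the set $K_\gamma(y)$ is compact for some $\gamma>0$. For these losses we answer the question completely.

**Theorem 2.** *Let the loss be regular. If every label is hedgeable, a single rule is universally consistent under all i.i.d. processes. Otherwise, $\mathrm{SUOL}\subset\mathrm{SS}$.*

**Theorem 3 (Main Result).** *Let the loss be regular, and suppose the input space carries an atomless probability measure. Memorization with default action $a_0$ is optimistically universal if and only if one of the following holds.*

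1. *The loss is fragile. In this case $\mathrm{SUOL}=\mathrm{FS}$.*
2. *The action $a_0$ is safe and some label is not hedgeable. In this case $\mathrm{SUOL}=\mathrm{SS}$.*

Under convexity these criteria involve only safe actions, and we can determine SUOL in every case.

**Theorem 4.** *Suppose the actions form a convex Borel subset of $\mathbb R^d$, the loss is regular, and all sets $K_\gamma(y)$ are convex.*

1. *If no action is safe, then $\mathrm{SUOL}=\mathrm{FS}$.*
2. *If some action is safe, but some $K_\gamma(y)$ with $\gamma>0$ contains no safe action, then $\mathrm{SUOL}=\mathrm{SS}$.*
3. *If every $K_\gamma(y)$ with $\gamma>0$ contains a safe action, then $\mathrm{SUOL}=\mathrm{SMV}$.*

*In each case there is a deterministic optimistically universal rule.*

The relative error $|a-y|/y$ realizes all three cases, and it is unbounded in each.

| Actions | Labels | Safe actions | SUOL |
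|---|---|---|---|
| $(0,\infty)$ | $(0,\infty)$ | none | FS |
| $[0,\infty)$ | $(0,\infty)$ | only $0$ | SS |
| $[1,\infty)$ | $[1,\infty)$ | all | SMV |

Without convexity there may be no best rule. For positive integers, say that $a$ is a *prefix* of $y$ if the binary expansion of $y$ begins with that of $a$. Define
$$\ell_{\rm pre}(a,y)=\begin{cases}0&\text{if }a=y,\\ \max(a,y)&\text{if $a\neq y$ and one is a prefix of the other},\\ \min(a,y)&\text{otherwise.}\end{cases}$$
This loss is regular, symmetric and positive off the diagonal. It meets every assumption of [3] except (1).

**Theorem 5.** *If the input space is infinite, there is no optimistically universal online learning rule for $\ell_{\rm pre}$.*

Non-existence was known for inductive learning [8] and for contextual bandits with adversarial rewards [5]. To our knowledge, Theorem 5 is the first example for noiseless online learning of all measurable functions with full feedback. We also show that general losses give a continuum of different classes SUOL (Proposition 17).

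**Outline of paper.** Section 2 gives the setup and the random targets used in the lower bounds. Section 3 proves Theorems 1–3, Section 4 proves Theorem 4, and Section 5 proves Theorem 5. Section 6 lists open directions.

## 2. Background and Preliminaries

### 2.1 Formal setup

**Input space.** The inputs lie in a separable metric space $\mathcal X$ with its Borel $\sigma$-algebra.

**Value space and loss function.** Labels lie in a measurable space $\mathcal Y$ and actions in a measurable space $\mathcal A$. A *loss* is a measurable function $\ell:\mathcal A\times\mathcal Y\to[0,\infty)$ subject to two conventions. First, a known label can be predicted: there are measurable maps $\varphi_t:\mathcal Y\to\mathcal A$ with $\ell(\varphi_t(y),y)\le1/t$. Second, the problem is not trivial: no action has zero loss against every label. For regular losses, $\mathcal A$ and $\mathcal Y$ are separable metric spaces and continuity means joint continuity.

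**Data generation process.** The process $\mathbb X=(X_t)_{t\ge1}$ is arbitrary. Let $\tau_j$ be the time at which its $j$-th distinct point appears, with $\tau_j=\infty$ if there is no such point. When $\tau_j<\infty$ we call $Z_j=X_{\tau_j}$ the $j$-th *new point*.

**Online learning rule.** A rule chooses $\hat A_t$ as a measurable function of $(X_s,Y_s)_{s<t}$, of $X_t$, and of a random seed $\xi$ independent of $\mathbb X$. We write $\hat a_j=\hat A_{\tau_j}$. *Memorization with default $a_0$* plays $\varphi_t(Y_s)$ if $X_t=X_s$ for some $s<t$, and plays $a_0$ otherwise.

**Learning task.** Let $S_T=\sum_{t\le T}\ell(\hat A_t,f^*(X_t))$. Universal consistency under $\mathbb X$ means that $S_T/T\to0$ a.s. for every measurable $f^*:\mathcal X\to\mathcal Y$. The rule witnessing $\mathbb X\in\mathrm{SUOL}$ may depend on the law of $\mathbb X$.

**Outline of the proof.** Only new points matter. A learner may guess the labels of most of them, but a random target can hide exceptional labels at a small fraction of new points, in positions the learner cannot anticipate. For a fragile loss, a single exception can cost more than the elapsed time. For a label that is not hedgeable, the exceptions are too expensive on average, so the learner cannot afford to predict that label accurately. When every label is hedgeable, the learner can afford the exceptions under i.i.d. inputs.

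### 2.2 Sufficient conditions for SUOL

**Proposition 6.** *Memorization is universally consistent under every $\mathbb X\in\mathrm{FS}$. If its default is safe, it is universally consistent under every $\mathbb X\in\mathrm{SS}$.*

**Proof.** Both claims follow from $S_T\le\sum_{t\le T}1/t+\sum_{j:\tau_j\le T}\ell(a_0,f^*(Z_j))$. ∎

The next result is used only for the third case of Theorem 4.

**Theorem 7 ([1]).** *For a finite set of labels with the $0$–$1$ loss, there is a deterministic rule that is universally consistent under every $\mathbb X\in\mathrm{SMV}$.*

### 2.3 Random target functions

The construction below adapts the random partitions of [3].

**Lemma 8.** *For any process $\mathbb X$ and positive integers $(n_k)_{k\ge1}$, there are countable measurable partitions $\mathcal P_1,\mathcal P_2,\ldots$ of $\mathcal X$, each refining the previous one, such that*
$$G_k=\{\text{the new points }Z_j\text{ with }j\le n_k\text{ lie in different cells of }\mathcal P_k\}$$
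*has probability at least $1-2^{-k}$.*

**Proof.** The least distance between two of these points is a positive random variable, taken to be infinite if there is only one point. It exceeds some $\delta_k>0$ with probability at least $1-2^{-k}$. By separability, $\mathcal X$ has a countable measurable partition into sets of diameter at most $\delta_k$. Take successive common refinements. ∎

Fix such partitions, a label $y_0$, and distributions $\nu_1,\nu_2,\ldots$ on $\mathcal Y$. For each pair $(k,C)$ with $C\in\mathcal P_k$, *mark* the pair with probability $2^{-k-3}$ and draw a label $V_{k,C}\sim\nu_k$. All these choices are independent of each other and of $(\mathbb X,\xi)$.

Let $\mathcal P_k(x)$ denote the cell containing $x$. The *level* $\lambda(x)$ is the largest $k$ for which $(k,\mathcal P_k(x))$ is marked. If there is no such $k$, or there are infinitely many, set $\lambda(x)=0$. Define
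$$f^*(x)=\begin{cases}y_0&\text{if }\lambda(x)=0,\\ V_{k,\mathcal P_k(x)}&\text{if }\lambda(x)=k\ge1.\end{cases}\tag{2}$$
This is jointly measurable in $x$ and the random choices. The levels do not depend on the distributions $\nu_k$.

Let $\mathcal F_j$ be generated by $\mathbb X$, $\xi$, and the levels and labels of the new points $Z_i$ with $i<j$. Then $\hat a_j$ is $\mathcal F_j$-measurable. Put
$$q_k=2^{-k-3}\prod_{l>k}(1-2^{-l-3})\ \ge\ 2^{-k-4}.$$

**Lemma 9.** *The random target (2) has the following properties.*

*(a) $\mathbb P(\lambda(x)\ge k)\le2^{-k-2}$ for all $x\in\mathcal X$ and $k\ge1$.*

*(b) For $j\le n_k$ and measurable $B\subset\mathcal Y$, on the event $G_k\cap\{\tau_j<\infty\}$,*
$$\mathbb P\big(\lambda(Z_j)=k,\ f^*(Z_j)\in B\mid\mathcal F_j\big)=q_k\,\nu_k(B).$$

*(c) If the rule is universally consistent under $\mathbb X$, then $S_T/T\to0$ almost surely under the joint law of $(\mathbb X,\xi,f^*)$.*

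**Proof.** Part (a) is a union bound and (c) is Fubini's theorem. For (b), fix a realization of $\mathbb X$ in the stated event. For $l\ge k$, the cell $\mathcal P_l(Z_j)$ contains none of $Z_1,\ldots,Z_{j-1}$. The event in (b) depends only on the choices made for the pairs $(l,\mathcal P_l(Z_j))$ with $l\ge k$, and has probability $q_k\nu_k(B)$. The levels and labels of the earlier points depend only on other pairs. ∎

## 3. Main Result

### 3.1 Losses that force finite support

Without (1), there need not be two labels that defeat every action. We instead choose each exceptional label in response to the learner's behavior on the previous ones. A diagonalization of this kind is used for the insurance of i.i.d. risks in [11].

**Proof of Theorem 1.** Suppose that $v>0$. By Proposition 6, it suffices to show that no rule is universally consistent under a process $\mathbb X\notin\mathrm{FS}$. Fix a rule, and let $2\eta>0$ be the probability that all $\tau_j$ are finite. Choose integers $t_k\ge2^k$ with $\mathbb P(\tau_{2^k}\le t_k)\ge\eta$. We use (2) with $n_k=2^k$, an arbitrary $y_0$, and point masses $\nu_k=\delta_{y_k}$ to be chosen below.

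Let $J_k$ be the index of the first new point of level at least $k$, or $\infty$ if there is none. Define
$$E_k=G_k\cap\{\tau_{2^k}\le t_k\},\qquad F_k=E_k\cap\{J_k\le2^k,\ \lambda(Z_{J_k})=k\}.$$
These events do not depend on the labels $y_1,y_2,\ldots$. By Lemma 9(a), $\mathbb P(J_k>2^k\mid\mathbb X)\ge3/4$. Hence on $E_k$, Lemma 9(b) gives
$$\mathbb P(F_k\mid\mathbb X)=\sum_{j\le2^k}q_k\,\mathbb P(J_k\ge j\mid\mathbb X)\ge\frac3{64}.$$

We now choose the labels inductively. On $F_k$, every label observed before time $\tau_{J_k}$ is among $y_0,\ldots,y_{k-1}$. Once these are chosen, the conditional law $\mu_k$ of $\hat a_{J_k}$ given $F_k$ is therefore determined. By fragility, we can pick $y_k$ with
$$\mu_k\{a:\ell(a,y_k)>t_k\}\ge v/2.$$
If $\mathbb P(F_k)=0$, pick $y_k$ arbitrarily. On $F_k$, the action $\hat a_{J_k}$ meets the label $y_k$ no later than time $t_k$. Thus
$$\mathbb P(S_{t_k}>t_k)\ge\frac v2\cdot\frac3{64}\,(\eta-2^{-k})$$
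for every $k$. By Lemma 9(c), the rule is not universally consistent.

Conversely, suppose that $v=0$. Choose $s_j$ and $\mu_j$ with $\sup_y\mu_j\{a:\ell(a,y)>s_j\}\le2^{-j}$. Consider the rule that memorizes, but draws its action from $\mu_j$ at the $j$-th new point. For any target, the Borel–Cantelli lemma shows that almost surely the loss at that point is at most $s_j$ for all large $j$.

Take a deterministic sequence with infinitely many distinct points and $\tau_j\ge j(s_1+\cdots+s_j)$ for $j\ge2$. The rule is universally consistent under this sequence, which therefore lies in $\mathrm{SUOL}\setminus\mathrm{FS}$. ∎

### 3.2 The dichotomy for regular losses

Theorem 2 is the conjunction of Propositions 10 and 12.

**Proposition 10.** *If the loss is regular and some label is not hedgeable, then $\mathrm{SUOL}\subset\mathrm{SS}$.*

**Proof.** Let $y_0$ be such a label. There is $\gamma>0$ such that every distribution $\mu$ on $K=K_\gamma(y_0)$ has $\sup_y\int\ell(a,y)\,\mu(da)=\infty$. Decreasing $\gamma$ preserves this property, so we may assume that $K$ is compact. We need the following minimax statement, which is proved afterwards.

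**Lemma 11.** *For every $M>0$ there is a finitely supported distribution $\nu$ on $\mathcal Y$ with $\int\ell(a,y)\,\nu(dy)\ge M$ for all $a\in K$.*

Let $\nu_k$ be given by this lemma for $M=4/q_k$. By continuity, $\ell$ is bounded on $K\times\operatorname{supp}\nu_k$, say by $s_k$.

Fix a rule and a process $\mathbb X\notin\mathrm{SS}$. There are $L,\eta>0$ such that, with probability at least $2\eta$, we have $\tau_n\le Ln$ for infinitely many $n$. Let $N_k$ be the least $n\ge\max(k,4s_k^2)$ with $\tau_n\le Ln$, or $\infty$ if there is none. Choose $n_k$ with $\mathbb P(N_k\le n_k)\ge\eta$, and use the target (2) with these parameters.

Condition on a realization of $\mathbb X$ in $G_k\cap\{N_k\le n_k\}$, and write $n=N_k$. For $j\le n$, set
$$W_j=\ell(\hat a_j,f^*(Z_j))\,\mathbf 1[\hat a_j\in K,\ \lambda(Z_j)=k].$$
This variable is $\mathcal F_{j+1}$-measurable and lies in $[0,s_k]$. By Lemma 9(b),
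$$\mathbb E[W_j\mid\mathcal F_j]\ge4\cdot\mathbf 1[\hat a_j\in K].$$
Let $b=\#\{j\le n:\hat a_j\in K\}$. The martingale sum $\sum_{j\le n}(W_j-\mathbb E[W_j\mid\mathcal F_j])$ has variance at most $ns_k^2\le n^2/4$. By Chebyshev's inequality, with probability at least $3/4$,
$$S_{\tau_n}\ge\sum_{j\le n}W_j\ge4b-n.\tag{3}$$

By Lemma 9(a), the expected number of points of positive level among $Z_1,\ldots,Z_n$ is at most $n/8$. So with probability at least $3/4$, at least $n/2$ of these points have label $y_0$. Each of them costs more than $\gamma$ unless the action lies in $K$, and then
$$S_{\tau_n}\ge\gamma\,(n/2-b).\tag{4}$$

Both (3) and (4) hold with probability at least $1/2$. Using (3) if $b\ge3n/8$ and (4) otherwise gives $S_{\tau_n}\ge cn$, where $c=\min(1/2,\gamma/8)$. Since $k\le\tau_n\le Ln$, removing the conditioning yields
$$\mathbb P\Big(\sup_{T\ge k}S_T/T\ge c/L\Big)\ge\frac{\eta-2^{-k}}2$$
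for every $k$. By Lemma 9(c), the rule is not universally consistent. ∎

**Proof of Lemma 11.** The distributions on $K$ form a compact space in the weak topology. This space is covered by the open sets $\{\mu:\int\ell(a,y)\,\mu(da)>M\}$, $y\in\mathcal Y$. Let a finite set $F\subset\mathcal Y$ index a subcover.

The vectors $\big(\int\ell(a,y)\,\mu(da)\big)_{y\in F}$ form a compact convex set $C\subset\mathbb R^F$ disjoint from $Q=(-\infty,M]^F$. Hence some $w\ne0$ satisfies $\min_{z\in C}\langle w,z\rangle>\sup_{z\in Q}\langle w,z\rangle$. The supremum is finite, so $w\ge0$. Normalize $w$ to a probability vector $\nu$. The supremum is then $M$, and taking $\mu=\delta_a$ proves the claim. ∎

For the other half of the dichotomy we select predictors from a countable dense family, as in [8]. The realized losses may have no moment beyond the first. We therefore estimate their conditional means, which are bounded, and control the fluctuations with a maximal inequality.

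**Proposition 12.** *If the loss is regular and every label is hedgeable, a single rule is universally consistent under all i.i.d. processes.*

**Proof.** Fix a label $y$ and an integer $r\ge1$. Choose $0<\gamma\le1/r$ with $K_\gamma(y)$ compact, and a distribution on $K_\gamma(y)$ as in the definition of hedgeability. By continuity and compactness, $\sup_{a\in K_\gamma(y)}\ell(a,y')<2/r$ for all $y'$ in a neighborhood of $y$. For each $r$, countably many such neighborhoods cover $\mathcal Y$. We obtain distributions $\mu_1,\mu_2,\ldots$ whose mean losses $\bar\ell(i,y)=\int\ell(a,y)\,\mu_i(da)$ satisfy
$$\sup_y\bar\ell(i,y)<\infty\ \text{ for each }i,\qquad\inf_i\bar\ell(i,y)=0\ \text{ for each }y.$$

Take the algebra generated by a countable base of $\mathcal X$. Enumerate as $h_1,h_2,\ldots$ the functions $\mathcal X\to\mathbb N$ that have finite range and level sets in this algebra. Let $C_m>0$ bound $\bar\ell(h_m(x),y)$ over all $x$ and $y$. For an i.i.d. process and a target, define
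$$R(h)=\mathbb E\,\bar\ell(h(X_1),Y_1),\qquad\hat R_t(h)=\frac1t\sum_{s\le t}\bar\ell(h(X_s),Y_s).$$

We claim that $\inf_mR(h_m)=0$. By bounded convergence, $\mathbb E\min_{i\le n}\bar\ell(i,Y_1)\to0$ as $n\to\infty$. For fixed $n$, the least minimizing index is a measurable function of $X_1$. Since the algebra generates the Borel sets, some $h_m$ with values in $\{1,\ldots,n\}$ agrees with this function outside a set of arbitrarily small probability. The claim follows because $\bar\ell$ is bounded on $\{1,\ldots,n\}\times\mathcal Y$.

The rule works in stages. Put $\sigma_0=0$, and let $\sigma_k$ be the first time $t>\sigma_{k-1}$ at which some $m\le t$ satisfies
$$\hat R_t(h_m)+C_mt^{-1/4}\le4^{-k}.$$
Let $g_k=h_m$ for the least such $m$. The seed consists of independent variables $\xi_{t,i}\sim\mu_i$. The rule plays a fixed action up to time $\sigma_1$, and plays $\xi_{t,g_k(X_t)}$ at times $\sigma_k<t\le\sigma_{k+1}$.

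By the claim and the strong law of large numbers, all $\sigma_k$ are finite almost surely. Hoeffding's inequality gives
$$\mathbb P\big(R(h_m)>\hat R_t(h_m)+C_mt^{-1/4}\big)\le e^{-2\sqrt t},$$
which is summable over all pairs $m\le t$. So almost surely $R(g_k)\le4^{-k}$ for all large $k$.

Given the data up to the stopping time $\sigma_k$, the variables $U_{k,t}=\ell(\xi_{t,g_k(X_t)},Y_t)$, $t>\sigma_k$, are nonnegative and i.i.d. with mean $R(g_k)$. By the maximal ergodic inequality, the running averages of such a sequence ever exceed $\varepsilon$ with probability at most $R(g_k)/\varepsilon$. Therefore
$$\mathbb P\Big(R(g_k)\le4^{-k},\ \ \sup_{n\ge1}\frac1n\sum_{t=\sigma_k+1}^{\sigma_k+n}U_{k,t}>2^{-k}\Big)\le2^{-k}.$$
By Borel–Cantelli, almost surely, for all large $k$ every initial segment of stage $k$ has average loss at most $2^{-k}$. Each stage has finite total loss, so $S_T/T\to0$. ∎

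### 3.3 When memorization is optimistically universal

**Proof of Theorem 3.** In the first case, apply Theorem 1 and Proposition 6. In the second, apply Propositions 10 and 6.

Conversely, suppose that memorization with default $a_0$ is optimistically universal and that the loss is not fragile. The proof of Theorem 1 gives a deterministic sequence in SUOL with infinitely many distinct points. If $a_0$ were not safe, we could choose labels with $\ell(a_0,f^*(Z_j))\ge\tau_j$ for all $j$, and take $f^*$ constant elsewhere. Memorization would fail on this target. Hence $a_0$ is safe.

Choose a label $y$ with $\ell(a_0,y)>0$. Under an i.i.d. process with atomless marginal, almost surely every point is new, so memorization fails on the constant target $y$. This process is therefore not in SUOL. By Proposition 12, some label is not hedgeable. ∎

## 4. Consequences for Convex Losses

Under convexity, a randomized action can be replaced by its centerpoint in the sense of Rado [10].

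**Lemma 13.** *Assume the hypotheses of Theorem 4. Suppose that $\mu$ and $s$ satisfy $\mu(K_s(y))>d/(d+1)$ for all $y$. Then some safe action belongs to every convex Borel set of $\mu$-measure greater than $d/(d+1)$.*

**Proof.** Consider the compact convex subsets of $\mathbb R^d$ of measure greater than $d/(d+1)$. Any $d+1$ of them intersect, so by Helly's theorem they all contain a point $a^*$. Every convex Borel set of measure greater than $d/(d+1)$ contains one of them, namely the convex hull of a large enough compact subset. It therefore contains $a^*$. In particular $a^*\in K_s(y)$ for all $y$, so $a^*$ is a safe action. ∎

We also need a rule for the third case. The next statement holds for any loss and is proved in Appendix A.

**Proposition 14.** *Suppose there are safe actions $a_1,a_2,\ldots$ with $\inf_i\ell(a_i,y)=0$ for every $y$. Then a deterministic rule is universally consistent under every $\mathbb X\in\mathrm{SMV}$.*

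**Proof of Theorem 4.** If $v=0$, Lemma 13 applies and gives a safe action. So in case 1 the loss is fragile, and the claim follows from Theorem 1 and Proposition 6. (If $\mathcal X$ is finite, every process is in FS.)

Suppose that $y$ is hedgeable, and let $\mu$ on $K_\gamma(y)$ have mean loss at most $B$ against every label. By Markov's inequality, Lemma 13 applies with $s=(d+1)(B+1)$, so $K_\gamma(y)$ contains a safe action. In case 2 some label is therefore not hedgeable, and Propositions 10 and 6 apply.

In case 3, continuity shows that a countable dense subset of the safe actions satisfies the hypothesis of Proposition 14. It remains to prove $\mathrm{SUOL}\subset\mathrm{SMV}$, for which we follow [8].

No action has zero loss against all labels, so the compact sets among the $K_\gamma(y)$, $\gamma>0$, have empty intersection. Finitely many of them already have empty intersection. Hence there are a finite $F\subset\mathcal Y$ and $\gamma>0$ with $\max_{y\in F}\ell(a,y)>\gamma$ for all $a$.

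Given a partition witnessing $\mathbb X\notin\mathrm{SMV}$, assign independent uniform labels from $F$ to its cells. Conditionally on $\mathbb X$, the seed and the earlier labels, each first visit to a cell costs more than $\gamma$ with probability at least $1/|F|$. The strong law for bounded martingale differences gives $\limsup_TS_T/T>0$ with positive probability. By Fubini's theorem the same holds for some fixed target. ∎

## 5. Discussion on Non-Convex Losses: No Optimistically Universal Rule

For the loss $\ell_{\rm pre}$, let $c$ be a power of two and consider a uniformly random action in $[c,2c)$. It costs at most $2c$, except with probability at most $1/c$, when the cost may be enormous. The best trade-off between cost and risk depends on how many new points are still to come. A rule designed for one sequence knows this number, whereas an optimistically universal rule would have to do without it.

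**Proof of Theorem 5.** Fix distinct points $x_0,x_1,\ldots$ of $\mathcal X$. Given integers $\mathbf b=(b_m)_{m\ge3}$ with $0\le b_m\le2^m$, define a sequence $\mathbb X^{\mathbf b}$ by
$$X_t=\begin{cases}x_t&\text{if }4^m\le t<4^m+b_m\text{ for some }m\ge3,\\ x_0&\text{otherwise.}\end{cases}$$
We call the times $4^m\le t<4^m+b_m$ *block $m$*.

We choose $\mathbf b$ at random. Let $U_3,U_4,\ldots$ be independent and uniform on $(0,1)$, and set
$$\beta_m=\frac1{m\ln^3m},\qquad J_m=\lfloor2^mm^{-1/4}\rfloor,\qquad b_m=\min\Big(J_m,\Big\lfloor2^m\sqrt{\beta_m/U_m}\Big\rfloor\Big).$$
Independently of $\mathbf b$, give each $x_t$ with $4^m\le t<4^m+J_m$ an independent uniform label in $\{4^m,\ldots,2\cdot4^m-1\}$. Set $f^*=1$ elsewhere. We use two lemmas.

**Lemma 15.** *If $\mathbf b$ is deterministic and $\sum_mb_m^24^{-m}<\infty$, then $\mathbb X^{\mathbf b}\in\mathrm{SUOL}$.*

**Lemma 16.** *For the random pair $(\mathbf b,f^*)$, every rule has $\limsup_TS_T/T\ge1/2$ almost surely.*

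The random block lengths satisfy
$$\mathbb E[b_m^24^{-m}]\le\mathbb E\min(1,\beta_m/U_m)=\beta_m\big(1+\ln(1/\beta_m)\big)=O\Big(\frac1{m\ln^2m}\Big).$$
This is summable, so by Lemma 15 almost every realization of $\mathbf b$ gives a deterministic sequence in SUOL. By Lemma 16 and Fubini's theorem, any given rule fails on some fixed target under one of these sequences. ∎

**Proof of Lemma 15.** Choose positive $\varepsilon_m\to0$ with $\sum_mb_m^24^{-m}/\varepsilon_m<\infty$. When $b_m\ge1$, let $c_m$ be the least element of $\{1,2,4,\ldots\}$ with $c_m\ge\varepsilon_m4^m/b_m$. The rule plays $1$ at time $1$ and memorizes the label of $x_0$. During block $m$ it plays uniformly in $\{c_m,\ldots,2c_m-1\}$.

These integers have the same number of binary digits, so at most one is a prefix of a given label. The expected number of block rounds in which the action is a prefix of the label is thus at most
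$$\sum_{m:\,b_m\ge1}\frac{b_m}{c_m}\le\sum_m\frac{b_m^24^{-m}}{\varepsilon_m}<\infty.$$
In every other block round, the loss is at most the action itself. So almost surely, for all large $m$, block $m$ costs at most $2c_mb_m\le4\varepsilon_m4^m+2b_m=o(4^m)$. Summing over blocks gives $S_T=o(T)$. ∎

**Proof of Lemma 16.** Let $\mathcal G_m$ be generated by the seed and by the lengths and labels of the blocks before $m$. Let $F_m\in\mathcal G_{m+1}$ be the event that block $m$ costs at least $4^m$. We show that for all large $m$,
$$\mathbb P(F_m\mid\mathcal G_m)\ge\frac{\beta_m\ln^2m}{100}=\frac1{100\,m\ln m}.\tag{5}$$
The right side is not summable. By Lévy's conditional Borel–Cantelli lemma, infinitely many $F_m$ then occur almost surely. Since $S_{2\cdot4^m}\ge4^m$ on $F_m$, this proves the lemma.

Condition on $\mathcal G_m$ throughout. For $1\le j\le J_m$, put
$$\theta_j=\mathbb P(b_m\ge j)=\min(1,4^m\beta_m/j^2),$$
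and put $\theta_\infty=0$. Run the rule through block $m$ as if $b_m=J_m$, and let $u_j$ and $V_j$ be the action and label in round $j$ of the block. Let $\sigma$ be the first round at which the loss accumulated in the block reaches $4^m$, or $\infty$ if there is none.

This run is independent of $b_m$, and it agrees with the true run for $b_m$ rounds. Therefore
$$\mathbb P(F_m)=\mathbb P(\sigma\le b_m)=\mathbb E\,\theta_\sigma.$$
We bound this expectation in two ways. First, $\theta_j$ is nonincreasing, so for large $m$,
$$\mathbb E\,\theta_\sigma\ge\theta_{J_m}\mathbb P(\sigma<\infty)\ge\beta_m\sqrt m\ \mathbb P(\sigma<\infty)\ge\frac{\beta_m\ln^2m}{50}\,\mathbb P(\sigma<\infty).\tag{6}$$

Second, set $w_j=u_j$ if $u_j<4^m$, and $w_j=2$ otherwise. Given $V_1,\ldots,V_{j-1}$, the loss in round $j$ is at least $4^m$ with probability at least $1/w_j$. Indeed, if $u_j<4^m$, then $u_j$ is a prefix of $V_j$ with probability $2^{-\lfloor\log_2u_j\rfloor}\ge1/u_j$, and the loss is then $V_j$. If $u_j\ge4^m$, the loss is at least $4^m$ unless $V_j=u_j$. It follows that
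$$\mathbb E\,\theta_\sigma\ge\mathbb E\sum_{j\le J_m}\frac{\theta_j}{w_j}\,\mathbf 1[\sigma\ge j].$$

We always have $w_j\le\ell_{\rm pre}(u_j,V_j)+2$. So on $\{\sigma=\infty\}$, we have $\sum_jw_j\le4^m+2J_m\le2\cdot4^m$. For $2^mm^{-1/2}\le j\le J_m$ we have $\sqrt{\theta_j}=2^m\sqrt{\beta_m}/j$, and the sum of $1/j$ over this range is at least $\frac15\ln m$ for large $m$. On $\{\sigma=\infty\}$, the Cauchy–Schwarz inequality gives
$$\sum_{j\le J_m}\frac{\theta_j}{w_j}\ge\frac{\big(\sum_j\sqrt{\theta_j}\big)^2}{\sum_jw_j}\ge\frac{\beta_m\ln^2m}{50}.$$
Hence $\mathbb E\,\theta_\sigma\ge\frac1{50}\beta_m\ln^2m\cdot\mathbb P(\sigma=\infty)$. Averaging this bound with (6) proves (5). ∎

**Remarks on Theorem 5.** Lemma 16 holds almost surely for each rule, so even a countable family of rules cannot cover SUOL. The proof also shows that SUOL is not closed under mixtures. The random process $\mathbb X^{\mathbf b}$ is not learnable, although almost every one of its sample paths is a learnable deterministic sequence.

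**Other classes of learnable processes.** The three classes of Theorem 4 do not exhaust the possibilities for general losses. Let $\mathcal A=\mathcal Y$ be the set of lines through the origin of the plane. For two lines at angle $\alpha$, let $\ell_p=|\tan\alpha|^p$, with the value $1$ when the lines are perpendicular. The following is proved in Appendix B.

**Proposition 17.** *For the loss $\ell_p$ with $p>1$, a process is in $\mathrm{SUOL}$ if and only if $\sum_j\tau_j^{-1/p}<\infty$ almost surely. Memorization with an independent uniform action at each new point is optimistically universal.*

On an infinite input space these classes are all different. A sequence with $\tau_j=\lceil j^p\rceil$ is learnable for $\ell_{p'}$ when $1<p'<p$, but not for $\ell_p$.

## 6. Conclusion and Open Directions

Unboundedness alone does not determine whether memory is all you need. Finite support is forced exactly by fragility. For regular losses, memorization is optimistically universal in precisely one further situation, where its default is safe and some label cannot be hedged.

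Our characterization of memorization assumes regularity, and compactness enters through the minimax step in Lemma 11. We do not know the right criterion without it. We have also not described SUOL for every regular non-convex loss. The remarks on Theorem 5 show that such a description cannot be a condition on individual sample paths.

**Open Problem.** *Which regular losses admit an optimistically universal online learning rule?*

## Appendix A. Proof of Proposition 14

Let $B_n=\max_{i\le n}\sup_y\ell(a_i,y)$ and $r_n(y)=\min_{i\le n}\ell(a_i,y)$. Let $g_n(y)$ be the least index attaining this minimum.

For each $n$, run a copy of the classifier of Theorem 7 on the labels $g_n(Y_t)\in\{1,\ldots,n\}$. Let $i_{n,t}$ be its prediction at time $t$, and $M_n(t)$ its number of mistakes up to time $t$. Let $n(t)$ be the largest $n\le t$ with
$$B_n\big(M_n(t-1)+1\big)\le2^{-n}t,$$
or $1$ if there is none. At a repeated point the rule acts as memorization does. At a new point it plays the action with index $i_{n(t),t}$.

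Fix $\mathbb X\in\mathrm{SMV}$ and a target. Almost surely $M_n(t)=o(t)$ for every $n$, and so $n(t)\to\infty$. Repeated points cost $O(\log T)$ in total. A new point at time $t$ costs at most
$$B_{n(t)}\,\mathbf 1\big[i_{n(t),t}\ne g_{n(t)}(Y_t)\big]+r_{n(t)}(Y_t).\tag{7}$$

Consider the first term of (7). It vanishes when $n(t)=1$. For $n\ge2$, let $D_n(T)$ be its sum over the times $t\le T$ with $n(t)=n$. Applying the defining inequality at the last such time gives
$$\frac{D_n(T)}T\le\min\Big(2^{-n},\ \frac{B_nM_n(T)}T\Big).$$
By dominated convergence, $\sum_nD_n(T)=o(T)$ almost surely.

For the second term we isolate the troublesome new points with a partition, in the spirit of the analysis of duplicates in [4]. Fix a rational $\varepsilon>0$, and let
$$\kappa(x)=\min\{n:r_n(f^*(x))\le\varepsilon\}.$$
The second term is at most $B_1$, and it exceeds $\varepsilon$ only if $n(t)<\kappa(X_t)$.

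Let $\rho_k$ be the last time with $n(t)<k$, or $0$ if there is none. It is finite almost surely, so we can choose $n_k$ with $\mathbb P(\rho_k>n_k)\le2^{-k}$. Take the partitions of Lemma 8 for these integers, and form the countable measurable partition
$$\mathcal Q=\big\{C\cap\{\kappa=k\}:\ k\ge1,\ C\in\mathcal P_k\big\}.$$

Almost surely, for all large $k$, the event $G_k$ holds and $\rho_k\le n_k$. For such $k$, consider a new point $Z_j$ with $n(\tau_j)<\kappa(Z_j)=k$. Then $j\le\tau_j\le\rho_k\le n_k$, so $Z_j$ is the first point to visit its cell of $\mathcal Q$. Each of the finitely many remaining values of $k$ accounts for at most $\rho_k$ new points with $n(\tau_j)<\kappa(Z_j)=k$.

By SMV, only $o(T)$ new points up to time $T$ therefore have a second term exceeding $\varepsilon$. Thus $\limsup_TS_T/T\le\varepsilon$ almost surely, and we let $\varepsilon\to0$. ∎

## Appendix B. Proof of Proposition 17

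If one of two lines is fixed and the other is uniform, the loss has the law of $|C|^p$ for a standard Cauchy variable $C$. Since $\mathbb P(|C|>x)=\frac2\pi\arctan(1/x)$, we have $\mathbb P(|C|^p>s)\le s^{-1/p}$ for all $s>0$, and $\mathbb P(|C|^p>s)\ge\frac12s^{-1/p}$ for $s\ge1$. All sums below run over indices with $\tau_j<\infty$.

Suppose that $\sum_j\tau_j^{-1/p}<\infty$ almost surely. Fix a target, and let $L_j$ be the loss of the stated rule at time $\tau_j$. Then
$$\mathbb E\big[\min(1,L_j/\tau_j)\mid\mathbb X\big]\le\int_0^1(u\tau_j)^{-1/p}\,du=\frac p{p-1}\,\tau_j^{-1/p}.$$
So $\sum_j\min(1,L_j/\tau_j)$ is finite almost surely, and hence so is $\sum_jL_j/\tau_j$. Kronecker's lemma gives $\sum_{j:\tau_j\le T}L_j=o(T)$, and the rule is universally consistent.

Conversely, suppose that the series diverges with probability $2\eta>0$. Choose $n_k$ so that
$$E_k=\Big\{\sum_{k<j\le n_k}\tau_j^{-1/p}\ge2^k\Big\}$$
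has probability at least $\eta$. Fix any rule, and use the target (2) with every $\nu_k$ uniform.

On $E_k\cap G_k$, for $k<j\le n_k$, Lemma 9(b) shows that the loss at time $\tau_j$ exceeds $\tau_j$ with probability at least $\frac12q_k\tau_j^{-1/p}$ given $\mathcal F_j$. These lower bounds depend only on $\mathbb X$ and sum to at least $1/32$. Conditioning successively on the $\mathcal F_j$, we obtain
$$\mathbb P\Big(\sup_{T>k}S_T/T>1\Big)\ge\big(1-e^{-1/32}\big)\big(\eta-2^{-k}\big)$$
for every $k$. By Lemma 9(c), the rule is not universally consistent. ∎
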